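\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{One Inequality for Contraction and Lipschitz Bounds with Transients in Nonlinear Youla Closed Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Barbara, Wang, and Manchester on Youla controllers for partially-observed nonlinear systems in discrete time. Suppose that the base closed loop, the observer, and the Youla parameter are contracting, that the observer is correct, and that the maps involved are globally Lipschitz. Then the augmented closed loop is contracting and Lipschitz, in both cases up to transients. We obtain both conclusions from a single scalar inequality, $W_{t+1}\le\lambda W_t+|\Delta r_t|$. The proof has one elementary lemma and uses no outside results. It does not need the original hypotheses of differentiability, bounded reference signals, or finite incremental gains of the three components. The same calculation gives the later tube estimates for additive disturbances.
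\end{abstract}

\section{Introduction}

A controller that is tuned by reinforcement learning should stabilize its plant at every stage of training. One way to arrange this is to keep a stabilizing base controller and to learn only a stable system $\mathcal Q$, the Youla parameter, which is driven by the prediction errors of an observer.

Barbara, Wang, and Manchester justified this design for partially-observed nonlinear plants. Their main theorem \cite[Thm.~1]{BWM} says that, given a correct observer and regular system maps, the closed loop inherits contraction and a finite incremental gain from its components, up to transients. We give a simpler proof of that theorem under weaker hypotheses. The converse \cite[Thm.~2]{BWM} is a separate statement and is not treated here.

\subsection{Previous work on nonlinear Youla controllers}

The proof in \cite{BWM} works with a smooth incremental Lyapunov function $V$. Such a function compares trajectories that have the same input. To compare different inputs, the proof uses a local Lipschitz constant of $V$, so it must first show that trajectories are bounded. That step invokes a converse theorem for differential contraction metrics \cite{TRK} and a robustness theorem \cite{TCS}. A further lemma carries exponential convergence from inputs to states and is applied twice. The gain bound is then proved separately, from the assumed gains of the components.

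Barbara, Wang, Megretski, and Manchester \cite[Thm.~4]{BWMM} later allowed additive disturbances and obtained transient terms that are linear in the initial errors. As outlined in \cite[Sec.~V-B]{BWMM}, their argument first bounds the observer error over time. It then passes this bound through $\mathcal Q$ and the base loop, which are assumed both to contract and to have finite incremental gain. (Our comparison is with that statement and outline, rather than with the details of their appendix.) A related parameterization without disturbances is studied in \cite{KSS}.

\subsection{Adapted metrics and cascades}

The tools we use are classical. Removing an overshoot by taking a weighted supremum along trajectories is the device behind the norms of Rota and Strang \cite{RS} and many converse Lyapunov theorems \cite{Yos}, including incremental ones \cite{Ang}. Weighted sums are the usual way to treat cascades and observer-based feedback \cite{Vid,LS}. Viewing the plant trajectory as a solution of the observer is also standard \cite{LS,RWM}, and it is the first step in \cite{BWM}.

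Two recent results in continuous time are close in method. Furieri \cite{Fur} combines converse Lyapunov functions for the plant, error, and Youla states to prove local exponential stability of an equilibrium under state feedback. Gokhale et al.\ \cite{GPKB} prove a separation principle, without a Youla parameter, for systems that contract in fixed norms.

\subsection{Contributions}

We use these tools to build one function of a \emph{pair} of closed-loop states that certifies the whole theorem. This simplifies the argument in three ways.
\begin{enumerate}
\item We use a metric in place of $V$, so a change of input costs one triangle inequality. The boundedness argument of \cite{BWM}, and the theorems behind it, are no longer needed.
\item We add three one-step inequalities before iterating any of them. No bound over time has to be carried from one component to the next.
\item The resulting inequality gives both contraction and the gain bound. The three incremental gain hypotheses of \cite{BWM,BWMM} are not used.
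\end{enumerate}

\subsection{Notation}

Time is $t\in\mathbb N=\{0,1,\dots\}$, the Euclidean norm is $|\cdot|$, and $\|x\|_T=(\sum_{t=0}^T|x_t|^2)^{1/2}$. Superscripts $1,2$ label two trajectories, and $\Delta x=x^1-x^2$. Lipschitz continuity of a function is always global. A function $F(x,u)$ is \emph{Lipschitz in its inputs} if $|F(x,u)-F(x,v)|\le L|u-v|$ for some $L$ and all $x,u,v$. Here $u$ collects every argument after the first.

\subsection{Definitions}

The following notions apply to a system on Euclidean spaces,
\begin{equation}\label{eq:sys}
x_{t+1}=F(x_t,u_t),\qquad y_t=H(x_t,u_t).
\end{equation}

\begin{definition}[Contraction]
The system is \emph{contracting}, with overshoot $\beta\ge1$ and rate $\rho\in(0,1)$, if every two trajectories with the same input satisfy
\begin{equation}\label{eq:contr}
|\Delta x_t|\le\beta\rho^t|\Delta x_0|\qquad(t\in\mathbb N).
\end{equation}
\end{definition}

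The definition in \cite{BWM} asks for a smooth $V$ with $c_1|a-b|^2\le V(a,b)\le c_2|a-b|^2$, where $c_1>0$, that shrinks by a factor $\alpha\in[0,1)$ at each step along such pairs. This gives $c_1|\Delta x_t|^2\le c_2\alpha^t|\Delta x_0|^2$, so it implies \eqref{eq:contr}.

\begin{definition}[Contraction with transients]
The system is \emph{contracting with transients} if there are $\lambda\in[0,1)$ and a function $b\ge0$ such that $|\Delta x_t|\le b(x_0^1,x_0^2)\lambda^t$ for all $t$ and every two trajectories with the same input.
\end{definition}

\begin{definition}[Lipschitz with transients]
The system is \emph{Lipschitz with transients}, with gain $\gamma$, if there is a function $\kappa\ge0$ such that every two trajectories satisfy
\[
\|\Delta y\|_T\le\gamma\|\Delta u\|_T+\kappa(x_0^1,x_0^2)\qquad(T\in\mathbb N).
\]
In \cite{BWM} such a system is simply called Lipschitz.
\end{definition}

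\section{Problem statement}

The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,u_t+r_t),\qquad y_t=c(x_t),
\end{equation}
with state $x$, control $u$, measurement $y$, and known reference signal $r$. Its controlled output is $z_t=(x_t,u_t)$. For the controllers described next, we must show that
\begin{enumerate}
\item the closed loop is contracting with transients, and
\item the map $r\mapsto z$ is Lipschitz with transients.
\end{enumerate}

\section{The nonlinear Youla parameterization}

\subsection{The Youla architecture}

The controller of \cite{BWM} consists of an observer and a feedback law,
\begin{equation}\label{eq:ctrl}
\hat x_{t+1}=f_o(\hat x_t,u_t+r_t,y_t),\qquad u_t=k(\hat x_t)+\tilde u_t,
\end{equation}
together with the Youla parameter
\begin{equation}\label{eq:Q}
\mathcal Q:\quad q_{t+1}=f_q(q_t,r_t,\tilde y_t),\quad \tilde u_t=h_q(q_t,r_t,\tilde y_t).
\end{equation}
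Here $\tilde y_t=y_t-c(\hat x_t)$ is the innovation. We write $\tilde x=x-\hat x$ for the observer error. Up to this linear change of coordinates, \eqref{eq:plant}--\eqref{eq:Q} is the closed loop \cite[Eq.~(27)]{BWM}.

Setting $\tilde u=0$ in \eqref{eq:plant}--\eqref{eq:ctrl} gives the \emph{base system} $s_{t+1}=f_b(s_t,r_t)$, where $s=(x,\hat x)$ and
\[
f_b(s,v)=\bigl(f(x,k(\hat x)+v),\ f_o(\hat x,k(\hat x)+v,c(x))\bigr).
\]
Connecting $\mathcal Q$ changes only the input of this system:
\begin{equation}\label{eq:base}
s_{t+1}=f_b(s_t,r_t+\tilde u_t).
\end{equation}

\subsection{Assumptions}

\begin{itemize}
\item[\textbf{A1)}] \emph{Base controller:} The base system is contracting.
\item[\textbf{A2)}] \emph{Correct observer:} $f_o(x,v,c(x))=f(x,v)$ for all $x,v$.
\item[\textbf{A3)}] \emph{Contracting observer:} The observer, with state $\hat x$ and inputs $(u+r,y)$, is contracting.
\item[\textbf{A4)}] \emph{Lipschitz maps:} The functions $c,k,h_q$ are Lipschitz, and $f,f_o,f_q$ are Lipschitz in their inputs.
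\end{itemize}

Each of these follows from the assumption with the same label in \cite{BWM}. That paper also requires $f$ to be continuously differentiable in $x$, the signal $r$ to be bounded, and the base system, the observer, and $\mathcal Q$ to be Lipschitz with transients.

\subsection{Theoretical results}

When $\mathcal Q$ is contracting, we let $\beta$ and $\rho$ be the largest overshoot and the largest rate among the base system, the observer, and $\mathcal Q$. As in \cite{BWMM}, the transients of a pair of trajectories are measured by
\begin{equation}\label{eq:delta}
\delta_0=|\Delta s_0|+|\Delta q_0|+|\tilde x_0^1|+|\tilde x_0^2|.
\end{equation}
The first result contains \cite[Thm.~1]{BWM}.

\begin{theorem}\label{thm:main}
Assume A1--A4, and let $\mathcal Q$ be contracting. For each $\lambda\in(\rho,1)$ there is a constant $C$ such that every two trajectories of \eqref{eq:plant}--\eqref{eq:Q} satisfy, for all $t,T\in\mathbb N$,
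\begin{align}
|\Delta s_t|+|\Delta q_t|&\le C\lambda^t\delta_0\quad\text{if }r^1=r^2,\label{eq:main1}\\
\|\Delta z\|_T&\le C\bigl(\|\Delta r\|_T+\delta_0\bigr).\label{eq:main2}
\end{align}
Thus the closed loop is contracting with transients, and $r\mapsto z$ is Lipschitz with transients.
\end{theorem}

The idea of the proof, which is given in the appendix, is that each component has a metric in which it contracts at every step. In these metrics, the observer errors drive the distance between the two Youla states, and both drive the distance between the two base states. The estimates contain no term in the opposite direction. A sum with weights $1,\varepsilon,\varepsilon^2$ therefore absorbs all the coupling.

The same calculation covers the more general loop of \cite{BWMM}. This loop has disturbances $w=(w^x,w^y)$, and its base controller has a state $\sigma$ of its own:
\begin{equation}\label{eq:dist}
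\begin{aligned}
x_{t+1}&=f(x_t,r_t,u_t)+w_t^x,\qquad y_t=c(x_t)+w_t^y,\\
\hat x_{t+1}&=f_o(\hat x_t,r_t,u_t,y_t),\\
\sigma_{t+1}&=f_k(\sigma_t,r_t,u_t,y_t),\\
u_t&=k(\sigma_t,r_t,y_t)+\tilde u_t.
\end{aligned}
\end{equation}
The Youla parameter is still \eqref{eq:Q}. The base system now has state $s=(x,\sigma)$ and inputs $(r,\tilde u,w)$, and $\delta_0$ is defined by \eqref{eq:delta} with this $s$.

\begin{theorem}\label{thm:dist}
In the loop \eqref{eq:Q}, \eqref{eq:dist}, let the base system, the observer, and $\mathcal Q$ be contracting, and let $f_o(x,r,u,c(x))=f(x,r,u)$ for all $x,r,u$. Assume A4, and that $f_k$ is Lipschitz in its inputs. For each $\lambda\in(\rho,1)$ there is a constant $C$ such that every two trajectories satisfy, for all $T$,
\[
\|\Delta z\|_T\le C\bigl(\|\Delta r\|_T+\|D\|_T+\delta_0\bigr),
\]
where $D_t=|w_t^1|+|w_t^2|$. If $r^1=r^2$, then also, for all $t$,
\[
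|\Delta s_t|+|\Delta q_t|+|\Delta\tilde x_t|\le C\bigl(\lambda^t\delta_0+\max_{j<t}D_j\bigr),
\]
where an empty maximum is zero.
\end{theorem}

These are the tube estimates of \cite[Thm.~4]{BWMM}, whose hypotheses imply ours. The only point to check is that $f_o$ is Lipschitz in its inputs. The observer gain bound assumed there has $\kappa(a,a)=0$, so it suffices to apply it with $T=1$, equal initial states, and inputs that differ only at time $0$.

\begin{remark}[Tuning the gain]
If gains of the components are known, they can still be composed as in \cite{BWM}. Suppose that the base system has gain $\gamma_b$, and that
\[
\|\Delta\tilde u\|_T\le\gamma_r\|\Delta r\|_T+\gamma_y\|\Delta\tilde y\|_T+\kappa_q(q_0^1,q_0^2).
\]
In the setting of Theorem~\ref{thm:main}, \eqref{eq:signals} and \eqref{eq:E} below bound $\|\Delta\tilde y\|_T$ by a constant times $\delta_0$. Also, $z$ is the output of the base system under the input $r+\tilde u$, plus the feedthrough term $(0,\tilde u)$. Hence $r\mapsto z$ has gain at most $\gamma_b(1+\gamma_r)+\gamma_r$.
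\end{remark}

\begin{example}
Theorem~\ref{thm:main} fails for $\lambda=\rho$. Take the scalar maps $f(x,v)=f_o(x,v,y)=\rho x+v$, $c(x)=x$, $k=0$, $f_q=\rho q$, and $h_q=q$. All three components contract at rate $\rho$. However, $\Delta r=0$ and $\Delta x_0=0$ give $\Delta x_t=t\rho^{t-1}\Delta q_0$.
\end{example}

\section*{Appendix: Proofs of theorems}

One auxiliary result is needed. It is the classical supremum construction \cite{RS,Yos,Ang}, which we prove in the form we use.

\begin{lemma}\label{lem:metric}
If \eqref{eq:sys} satisfies \eqref{eq:contr}, then its state space has a metric $d$ such that, for all $a,b,u,v$,
\begin{gather}
|a-b|\le d(a,b)\le\beta|a-b|,\label{eq:equiv}\\
\begin{aligned}
d\bigl(F(a,u),F(b,v)\bigr)\le{}&\rho\,d(a,b)\\
&+\beta|F(b,u)-F(b,v)|.
\end{aligned}\label{eq:step}
\end{gather}
\end{lemma}

\begin{proof}
Let $\phi_t(a,\omega)$ be the state reached from $a$ at time $t$ under the input sequence $\omega$, and put
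\[
d(a,b)=\sup_{t\in\mathbb N,\ \omega}\ \rho^{-t}|\phi_t(a,\omega)-\phi_t(b,\omega)|.
\]
The term $t=0$ and the bound \eqref{eq:contr} give \eqref{eq:equiv}. Symmetry and the triangle inequality hold for each term, so they hold for $d$. Placing $u$ in front of $\omega$ shifts time by one step, which gives $d(F(a,u),F(b,u))\le\rho\,d(a,b)$. The triangle inequality through $F(b,u)$ and \eqref{eq:equiv} now give \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d_o,d_q,d_b$ be the metrics of Lemma~\ref{lem:metric} for the observer, $\mathcal Q$, and the base system. Given two closed-loop trajectories, put
\begin{gather*}
E_t=d_o(x_t^1,\hat x_t^1)+d_o(x_t^2,\hat x_t^2),\\
Q_t=d_q(q_t^1,q_t^2),\qquad S_t=d_b(s_t^1,s_t^2),\qquad R_t=|\Delta r_t|.
\end{gather*}
By A4, some $L\ge1$ is a Lipschitz constant for $c$ and $h_q$, and for $f_q$ and $f_b$ in their inputs. Since $|\Delta\tilde y_t|\le|\tilde y_t^1|+|\tilde y_t^2|$, the lower bound in \eqref{eq:equiv} gives
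\begin{equation}\label{eq:signals}
|\Delta\tilde y_t|\le LE_t,\qquad|\Delta\tilde u_t|\le L(Q_t+R_t+LE_t).
\end{equation}
By A2, for each $i$ the sequences $x^i$ and $\hat x^i$ solve the observer equation with the same input $(u^i+r^i,y^i)$. Apply \eqref{eq:step} to the observer, to \eqref{eq:Q}, and to \eqref{eq:base}. Using \eqref{eq:signals} and $K=2\beta L^3$, we get
\begin{align}
E_{t+1}&\le\rho E_t,\label{eq:E}\\
Q_{t+1}&\le\rho Q_t+K(E_t+R_t),\label{eq:Qstep}\\
S_{t+1}&\le\rho S_t+K(E_t+Q_t+R_t).\label{eq:S}
\end{align}
Set $\varepsilon=(\lambda-\rho)/(2K)<1$ and $W_t=E_t+\varepsilon Q_t+\varepsilon^2S_t$. Adding the three inequalities with these weights yields
\begin{equation}\label{eq:key}
W_{t+1}\le\rho W_t+2K\varepsilon(W_t+R_t)\le\lambda W_t+R_t.
\end{equation}
By \eqref{eq:equiv}, we also have
\begin{equation}\label{eq:compare}
W_0\le\beta\delta_0,\qquad|\Delta s_t|+|\Delta q_t|\le\varepsilon^{-2}W_t.
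\end{equation}

\emph{a) Contraction.} If $r^1=r^2$, then \eqref{eq:key} gives $W_t\le\lambda^tW_0$. Together with \eqref{eq:compare}, this proves \eqref{eq:main1}.

\emph{b) Lipschitz bound.} Taking truncated norms in \eqref{eq:key} gives $\|W\|_T\le W_0+\lambda\|W\|_T+\|\Delta r\|_T$, so
\[
\|W\|_T\le\frac{\beta\delta_0+\|\Delta r\|_T}{1-\lambda}.
\]
By A4, $z_t$ is a Lipschitz function of $(s_t,q_t,r_t)$. Hence \eqref{eq:main2} follows from \eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Define $E_t,Q_t,S_t$ as before, and put $R_t=|\Delta r_t|+D_t$. The update map of the base system is Lipschitz in its inputs $(r,\tilde u,w)$, by the hypotheses on $f$, $f_k$, and $k$. Choose $L$ as before, and large enough to serve for $f_o$ in its inputs as well. Correctness of the observer gives
\[
x_{t+1}=f_o(x_t,r_t,u_t,y_t-w_t^y)+w_t^x.
\]
So along each trajectory, Lemma~\ref{lem:metric} and the triangle inequality give
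\[
d_o(x_{t+1},\hat x_{t+1})\le\rho\,d_o(x_t,\hat x_t)+\beta L|w_t^y|+\beta|w_t^x|.
\]
Moreover, $|\Delta\tilde y_t|\le LE_t+D_t$ and $|\Delta w_t|\le D_t$, and hence $|\Delta\tilde u_t|\le L(Q_t+R_t+LE_t)$. It follows that \eqref{eq:Qstep} and \eqref{eq:S} still hold, while \eqref{eq:E} becomes $E_{t+1}\le\rho E_t+KR_t$. The same weighted sum therefore satisfies
\[
W_{t+1}\le\lambda W_t+(1+K)R_t,\qquad W_0\le\beta\delta_0.
\]
Iterating this inequality, and taking truncated norms in it, give respectively
\begin{align*}
W_t&\le\lambda^t\beta\delta_0+\frac{1+K}{1-\lambda}\max_{j<t}R_j,\\
\|W\|_T&\le\frac{\beta\delta_0+(1+K)\|R\|_T}{1-\lambda}.
\end{align*}
Since $|\Delta\tilde x_t|\le E_t$, we have $|\Delta s_t|+|\Delta q_t|+|\Delta\tilde x_t|\le\varepsilon^{-2}W_t$. Finally, $z_t$ is a Lipschitz function of $(s_t,q_t,\tilde x_t,r_t,w_t)$. Both estimates follow.
\end{proof}

\end{document}
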